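# Democracy after a recount: Erasure thresholds for repairing Gaussian compressive measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $M\times N$ measurement matrix is *democratic* if it keeps the restricted isometry property (RIP) of order $K$ whichever $D$ of its rows are erased. Gaussian matrices are democratic, but for a small RIP constant $\delta$ they tolerate only an erased fraction of order $\delta/\log(1/\delta)$. We show that, with high probability, they tolerate far more if the surviving rows may be *repaired*. Write $k_\delta=\delta^{-2}K\log(eN/K)$.

Our first repair discards further rows and rescales. It succeeds with $O(k_\delta)$ measurements whenever $D/M$ stays a fixed amount below $\mathbb P\big(g^2>\frac{1-\delta}{1+\delta}\big)$, where $g$ is standard normal. This threshold exceeds 31.7% for every $\delta\in(0,1)$, and no real matrix has a higher one as $K\to\infty$.

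Our second repair is a scaled identity plus a matrix whose rank is bounded in terms of $\delta$ and $D/M$ alone. It succeeds with $M=D+O(k_\delta+D^{2/3}k_\delta^{1/3})$ measurements. The underlying cube-root condition is necessary for Gaussian matrices when $K\ge2$, $\delta\le1/2$ and $M-D$ is at most a small multiple of $N$. The repairs are not constructed efficiently, but $\ell_1$ decoders benefit from them without knowing them.

*Keywords:* Compressive sensing, Democracy, Saturation, Erasures, Gaussian quadratic forms

## 1. Introduction

A digital acquisition system seldom delivers every measurement that it takes. Converters saturate when their input leaves a finite range, and links drop packets. Saturation is the more awkward loss, because the signal itself decides which measurements disappear.

In *compressive sensing* (CS) [1,2], a $K$-sparse signal $x\in\mathbb R^N$ is observed through $y=\Phi x$, where $\Phi$ has $M$ rows. Recovery is usually guaranteed through the RIP. To handle saturation, Laska, Boufounos, Davenport and Baraniuk [3] (see also [4]) called $\Phi$ *democratic* if it retains the RIP after any $D$ rows are erased, leaving $\widetilde M=M-D$. Their main theorem shows that a Gaussian matrix is democratic with high probability when

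$$M\ge C(\delta)\,(K+D)\log\frac{N+M}{K+D},\tag{1}$$

where $C(\delta)$ is of order $\delta^{-2}\log(2/\delta)$.

Later work raised the number of erasures. Voroninski and Xu [5] proved two-sided bounds after the loss of half of the rows. Han and Xu [6], whose results are the closest to ours, showed that a small RIP constant $\delta$ is compatible with an erased fraction of order $\delta/\log(1/\delta)$, and with no more. They also treated any surviving fraction $\rho$, using on the order of $\rho^{-3}K\log(eN/K)$ rows, but the upper and lower bounds are then far apart when $\rho$ is small. The problem without sparsity is that of numerically erasure-robust frames [7,8], for which some sharp asymptotics have recently been found [9,10].

These results concern the surviving matrix as it stands. In this paper we ask how much of the damage is permanent. We allow a left multiplication that depends on the erasure pattern but not on the signal, and we determine the reach of two such *repairs* for Gaussian matrices.

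- **Selection.** Let $\beta_\delta=\mathbb P\big(g^2>\frac{1-\delta}{1+\delta}\big)$, where $g$ is standard normal. Suppose that $D/M\le\beta_\delta-\eta$ for some $\eta>0$ and that $M\ge C\eta^{-6}\delta^{-2}K\log(eN/K)$. Then, with high probability, every set of $\widetilde M$ rows contains a submatrix that has the RIP after rescaling (Theorem 2). The tolerated fraction no longer vanishes with $\delta$, since $\beta_\delta>0.317$. The threshold cannot be raised for Gaussian matrices as $M,N\to\infty$, or for any real matrix as $K\to\infty$ (Theorem 4).

- **Low-rank correction.** Suppose that
$$\widetilde M\ge C\delta^{-2}K\log\frac{eN}{K}\qquad\text{and}\qquad \widetilde M^3\ge C\delta^{-2}M^2K\log\Big(e+\frac N{\widetilde M}\Big).\tag{2}$$
Then, with high probability, every set of $\widetilde M$ rows is repaired by a scaled identity plus a matrix of rank $O(\delta^{-2}\log(eM/\widetilde M))$ (Theorem 3). Thus $D$ erasures cost $D+o(D)$ additional measurements as $D$ grows. The second condition is necessary, up to a constant, for any linear repair of a Gaussian matrix when $K\ge2$, $\delta\le1/2$ and $\widetilde M\le cN$ (Theorem 5).

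In the range (1), up to absolute constants, the correction has rank zero, so Theorem 3 contains the theorem of [3]. Beyond the range of Han and Xu the unrepaired statement is false, so some repair is unavoidable.

Related repairs appear in other settings. Scalable frames [11] become tight after reweighting, and their dual description by quadratic forms is the model for our minimax step. Kelner et al. [12] study matrices that contain an RIP submatrix because an adversary has *added* rows. Cahill, Chen and Wang [13] showed that the null space property does not imply that some left multiple has the RIP. Recovery guarantees designed for clipped data appear in [14,15]. We credit the remaining tools where they are used.

Section 2 collects background. Section 3 defines repairs and relates them to recovery from saturated measurements. Section 4 proves that Gaussian matrices can be repaired, and Section 5 proves the converse results. Section 6 discusses what remains open.

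## 2. Background

### 2.1. Compressive sensing and democracy

Throughout, $1\le K\le N$, $0\le D<M$, and $C,c$ denote positive absolute constants. We write

$$k=K\log(eN/K),\qquad \widetilde M=M-D,\qquad \rho=\widetilde M/M.$$

The set of $K$-sparse unit vectors is $\Sigma_K$. The rows of $\Phi$ indexed by $\Gamma$ form $\Phi^\Gamma$. Operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. We call $\Phi$ *Gaussian* if it is $M\times N$ with independent $\mathcal N(0,1/M)$ entries.

**Definition 1.** A matrix $A$ has the RIP of order $K$ with constant $\delta\in(0,1)$ if $1-\delta\le\|Ax\|_2^2\le1+\delta$ for all $x\in\Sigma_K$.

**Definition 2** ([3]). The matrix $\Phi$ is $(\widetilde M,K,\delta)$-democratic if $\Phi^\Gamma$ has this property whenever $|\Gamma|\ge\widetilde M$.

We use the following form of the RIP recovery guarantee, in which $x_K$ is a best $K$-term approximation of $x$.

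**Theorem 1** (Theorems 6.13 and 4.25 of [16]). *Suppose that $A$ has the RIP of order $2K$ with constant $\delta<4/\sqrt{41}$. If $\|z\|_1\le\|x\|_1$, then*

$$\|z-x\|_2\le C_\delta\Big(\frac{\|x-x_K\|_1}{\sqrt K}+\|A(z-x)\|_2\Big),$$

*where $C_\delta$ depends only on $\delta$.*

### 2.2. Probabilistic tools

*Singular values* [17]. If $G$ is $n\times p$ with independent standard normal entries and $u\ge0$, then

$$\mathbb P\Big(\sup_{\|x\|_2=1}\big|\|Gx\|_2-\sqrt n\big|>\sqrt p+u\Big)\le2e^{-u^2/2}.\tag{3}$$

If $G$ is $n\times N$, a union bound over at most $e^k$ supports gives

$$\mathbb P\Big(\sup_{x\in\Sigma_K}\big|\|Gx\|_2-\sqrt n\big|>3\sqrt{k+u}\Big)\le2e^{-u}.\tag{4}$$

*Gaussian isoperimetry* (Borell, Sudakov and Tsirelson; see [18]). Let $B$ have independent $\mathcal N(0,1/m)$ entries, and let $\mathcal G$ be a closed set of matrices with $\mathbb P(B\in\mathcal G)\ge1/2$. The Frobenius distance $d(B)$ from $B$ to $\mathcal G$ satisfies

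$$\mathbb P(d(B)\ge u)\le e^{-mu^2/2},\qquad u\ge0.\tag{5}$$

*The margin bound* (the argument of [19]; see [18] for its ingredients). Let $a_1,\dots,a_M$ be i.i.d., and let $\varepsilon_i$ be independent random signs. Let $\varphi:\mathbb R\to[0,1]$ be $L$-Lipschitz with $\varphi(0)=0$. For a separable class of functions $f$, put

$$U=\sup_f\Big[\mathbb E\varphi(f(a_1))-\frac1M\sum_i\varphi(f(a_i))\Big].$$

Symmetrization, contraction and the bounded differences inequality give

$$\mathbb EU\le2L\,\mathbb E\sup_f\frac1M\sum_i\varepsilon_if(a_i),\qquad \mathbb P(U>\mathbb EU+s)\le e^{-2Ms^2}\quad(s\ge0).\tag{6}$$

*Unimodality.* Yamazato [20] proved that every self-decomposable law on $\mathbb R$ is unimodal. This class contains the normal and gamma laws, and it is closed under real scaling and independent sums.

## 3. Signal recovery from repaired measurements

### 3.1. The limit of unrepaired democracy

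Let $\Phi$ be Gaussian, and erase the $\beta M$ rows in which the first column is largest in magnitude. Choose $\tau$ with $\mathbb P(|g|>\tau)=\beta$. As $M\to\infty$, the first column loses the fraction $\mathbb E[g^2\mathbf 1_{|g|>\tau}]$ of its energy, while the second loses only $\beta$.

The first loss is asymptotic to $2\beta\log(1/\beta)$ as $\beta\to0$. This is the barrier identified in [6], and no rescaling removes it. For $\delta=\sqrt2-1$, the limiting constant used in [3], the first column violates Definition 2 once $\beta$ exceeds about $0.091$.

This attack harms essentially one direction, which suggests the following definition.

**Definition 3.** A matrix $P$ is a *$(K,\delta)$-repair* of $\Phi^\Gamma$ if $P\Phi^\Gamma$ has the RIP of order $K$ with constant $\delta$. It is a *selection* if it is diagonal with entries in $\{0,\sigma\}$ for some $\sigma>0$.

A repair for $\Gamma$ yields one of the same norm for any larger set, by ignoring the additional rows.

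### 3.2. Repair and recovery with saturation

A convex decoder does not have to find the repair.

**Lemma 1.** *Suppose that $\Phi^\Gamma$ has a $(2K,\delta)$-repair $P$ with $\delta<4/\sqrt{41}$. Let $\|y-\Phi^\Gamma x\|_2\le\epsilon$, and let $\mathcal C$ be any set containing $x$. If $\hat x$ minimizes $\|z\|_1$ over all $z\in\mathcal C$ with $\|y-\Phi^\Gamma z\|_2\le\epsilon$, then*

$$\|\hat x-x\|_2\le C_\delta\Big(\frac{\|x-x_K\|_1}{\sqrt K}+2\|P\|\epsilon\Big).$$

**Proof.** Since $x$ is feasible, $\|\hat x\|_1\le\|x\|_1$. Also $\|P\Phi^\Gamma(\hat x-x)\|_2\le2\|P\|\epsilon$. Apply Theorem 1 to $P\Phi^\Gamma$. □

When $\Gamma$ indexes the unsaturated measurements, the choice $\mathcal C=\mathbb R^N$ is the saturation rejection decoder of [3]. Letting $\mathcal C$ encode the saturation inequalities gives the saturation consistency decoder.

## 4. Random measurements and repaired democracy

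### 4.1. An inequality for Gaussian quadratic forms

The threshold for selection comes from the next lemma. He, Luo, Nie and Zhang [21] showed that an indefinite Gaussian quadratic form is at least its mean with probability bounded below by an absolute constant. We need a sharp bound. The method of moving weight between two coefficients and locating the mode of an auxiliary density comes from [22,23]; see [24] for its use with coefficients of both signs.

**Lemma 2.** *Let $a$ be a standard normal vector. Let $Q$ be a symmetric matrix whose positive eigenvalues sum to $p>0$ and whose negative eigenvalues sum to $-q$. If $0\le\gamma\le p-q$, then*

$$\mathbb P(a^TQa>\gamma)\ge\mathbb P\Big(g^2>\frac{q+\gamma}{p}\Big).$$

**Proof.** Fix $\tau>0$. For a finite real sequence $\lambda$, let

$$V_\lambda=\tau g_0+\sum_i\lambda_ig_i^2,$$

with independent standard normal $g_i$. Its density $f_\lambda$ is smooth and positive, and it is unimodal by Yamazato's theorem.

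Let $\zeta$ be an independent $\chi^2_2$ variable, that is, an exponential variable of mean 2. Comparing densities gives $\mathbb E[g^2\psi(g^2)]=\mathbb E\psi(g^2+\zeta)$ for bounded $\psi$. Together with Gaussian integration by parts, this gives, for smooth compactly supported $\psi$,

$$\mathbb E[V_\lambda\psi(V_\lambda)]=\sum_i\lambda_i\,\mathbb E\psi(V_\lambda+\lambda_i\zeta)+\tau^2\,\mathbb E\psi'(V_\lambda).$$

Set $h_\lambda(s)=f_\lambda(\gamma)-\mathbb Ef_\lambda(\gamma-s\zeta)$. Written in terms of densities at the point $\gamma$, the identity becomes

$$\Big(\sum_i\lambda_i-\gamma\Big)f_\lambda(\gamma)=\sum_i\lambda_ih_\lambda(\lambda_i)+\tau^2f_\lambda'(\gamma).\tag{7}$$

*Step 1: if $\lambda_1=\max_i\lambda_i>0$ and $\gamma\le\sum_i\lambda_i$, then $h_\lambda(\lambda_1)\ge0$.*

Suppose that $h_\lambda(\lambda_1)<0$. Then $f_\lambda$ exceeds $f_\lambda(\gamma)$ somewhere to the left of $\gamma$, so it is nonincreasing on $[\gamma,\infty)$. Hence $f_\lambda'(\gamma)\le0$, and $h_\lambda(s)\ge0$ for $s<0$.

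By unimodality there is also a $u_*>0$ such that $b(u)=f_\lambda(\gamma)-f_\lambda(\gamma-u)$ is nonpositive on $[0,u_*]$ and nonnegative afterwards. For $0<s\le\lambda_1$, put $\omega=\frac1{2s}-\frac1{2\lambda_1}\ge0$. Then

$$2s\,h_\lambda(s)=\int_0^\infty b(u)e^{-u/(2\lambda_1)}e^{-\omega u}\,du\le e^{-\omega u_*}\,2\lambda_1h_\lambda(\lambda_1)<0.$$

So the right side of (7) is negative, while its left side is nonnegative. This contradiction proves the claim.

*Step 2: merging the positive coefficients.*

Let $\lambda$ list the eigenvalues of $Q$, with $\lambda_1$ the largest, and let $F(\lambda)=\mathbb P(V_\lambda>\gamma)$. Integrating over $g_0$, differentiating, and using the identity for $g^2$ gives

$$\partial_iF=\mathbb Ef_\lambda(\gamma-\lambda_i\zeta),$$

which is the density of $V_\lambda+\lambda_i\zeta$ at $\gamma$.

Suppose that $\lambda_2>0$. Let $\lambda'$ be $\lambda$ with two more copies of $\lambda_2$ appended, so that $\partial_2F=f_{\lambda'}(\gamma)$. With $\theta=\lambda_2/\lambda_1$, the Laplace transform identity

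$$\frac1{1+2\lambda_1z}=\frac1{1+2\lambda_2z}\Big(\theta+\frac{1-\theta}{1+2\lambda_1z}\Big)$$

shows that $\partial_1F=\theta f_{\lambda'}(\gamma)+(1-\theta)\,\mathbb Ef_{\lambda'}(\gamma-\lambda_1\zeta)$. Step 1 applies to $\lambda'$, and therefore

$$\partial_1F-\partial_2F=-(1-\theta)\,h_{\lambda'}(\lambda_1)\le0.$$

Moving weight from $\lambda_2$ to $\lambda_1$ preserves the hypotheses of Step 1 and does not increase $F$. We may thus merge all the positive coefficients into one.

Now let $\tau\to0$. The limiting laws have no atoms, so

$$\mathbb P(a^TQa>\gamma)\ge\mathbb P(pg^2>Y+\gamma),$$

where $Y\ge0$ is independent of $g$ and has mean $q$. The function $s\mapsto\mathbb P(g^2>s)$ is convex on $[0,\infty)$, so Jensen's inequality finishes the proof. □

### 4.2. Repair by selection

Put

$$t=\frac{1-\delta}{1+\delta},\qquad\beta_\delta=\mathbb P(g^2>t).$$

**Theorem 2.** *Let $\Phi$ be Gaussian and $\delta,\eta\in(0,1)$. Suppose that*

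$$D\le(\beta_\delta-\eta)M\qquad\text{and}\qquad M\ge C\eta^{-6}\delta^{-2}K\log(eN/K).$$

*Then the following holds with probability at least $1-2e^{-c\eta^6\delta^2M}$. For every $\Gamma$ with $|\Gamma|\ge M-D$, there are $\Lambda\subset\Gamma$ and $0<\sigma\le16\eta^{-3/2}$ such that $\sigma\Phi^\Lambda$ has the RIP of order $K$ with constant $\delta$.*

**Proof.** Let $a_1,\dots,a_M$ be the rows of $\sqrt M\Phi$. Set $\gamma=\eta^2\delta/16$, and note that $\gamma\le\delta\le1-t\le2\delta$. We find fractional weights by duality and then round them.

*Step 1: a Rademacher average.* Let

$$Z=\sup_{x\in\Sigma_K}\Big|\frac1M\sum_i\varepsilon_i\langle a_i,x\rangle^2\Big|.$$

Condition on the signs, and apply (4) separately to the rows of each sign. With probability at least $1-4e^{-u}$,

$$MZ\le12\sqrt{M(k+u)}+18(k+u)+\Big|\sum_i\varepsilon_i\Big|.$$

Integrating this tail bound and using Khintchine's inequality gives $(\mathbb EZ^r)^{1/r}\le C\sqrt{r/M}$ for $k\le r\le M$.

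Take $r=c\eta^6\delta^2M$, with $c$ so small that this bound is at most $\gamma\eta/64$. The hypothesis on $M$ ensures that $r\ge k$. By the inequalities of Jensen and Markov,

$$\mathbb EZ\le\gamma\eta/64,\qquad\mathbb P\big(\mathbb E_\varepsilon Z>\gamma\eta/16\big)\le4^{-r},\tag{8}$$

where $\mathbb E_\varepsilon$ averages over the signs only.

*Step 2: each test matrix is positive on many rows.* Let $\mathcal X$ be the convex hull of $\{xx^T:x\in\Sigma_K\}$, and let

$$\mathcal Q=\{X-tY:X,Y\in\mathcal X\}.$$

This set is compact and convex. For $Q=X-tY$, the numbers in Lemma 2 satisfy $p-q=1-t$ and $p\le\operatorname{tr}X=1$. Thus

$$\frac{q+\gamma}{p}=1-\frac{1-t-\gamma}{p}\le t+\gamma.$$

Since $\mathbb P(t<g^2\le t+\gamma)\le\sqrt\gamma\le\eta/4$, Lemma 2 gives

$$\mathbb P(a_1^TQa_1>\gamma)\ge\beta_\delta-\eta/4.$$

Let $\varphi$ equal 0 on $(-\infty,\gamma/2]$, equal 1 on $[\gamma,\infty)$, and be linear in between. Apply (6) to the functions $a\mapsto a^TQa$ with $Q\in\mathcal Q$. Their Rademacher supremum is at most $2Z$, so $\mathbb EU\le8\,\mathbb EZ/\gamma\le\eta/8$. Hence $U\le\eta/4$ with probability at least $1-e^{-\eta^2M/32}$. In that case

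$$\#\{i:a_i^TQa_i>\gamma/2\}\ge(\beta_\delta-\eta/2)M\ge D+\eta M/2\qquad\text{for all }Q\in\mathcal Q.\tag{9}$$

From now on, fix a matrix that satisfies (9) and $\mathbb E_\varepsilon Z\le\gamma\eta/16$. Neither condition involves $\Gamma$.

*Step 3: fractional weights.* Let $|\Gamma|\ge M-D$. For each $Q\in\mathcal Q$, at least $\eta M/2$ of the rows counted in (9) lie in $\Gamma$. Taking $w$ to be their indicator shows that

$$\min_{Q\in\mathcal Q}\ \max_{w\in[0,1]^\Gamma}\ \sum_{i\in\Gamma}w_i\,a_i^TQa_i\ge\gamma\eta M/4.$$

By the minimax theorem, a single $w\in[0,1]^\Gamma$ works for every $Q$. In particular,

$$\sum_{i\in\Gamma}w_i\langle a_i,x\rangle^2-t\sum_{i\in\Gamma}w_i\langle a_i,y\rangle^2\ge\gamma\eta M/4\qquad\text{for all }x,y\in\Sigma_K.\tag{10}$$

*Step 4: rounding.* Let $\xi_i,\xi_i'$ be independent Bernoulli variables of mean $w_i$, with $w_i=0$ outside $\Gamma$. The differences $\xi_i-\xi_i'$ are symmetric and bounded by 1. Jensen's inequality and the contraction principle give

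$$\mathbb E\sup_{x\in\Sigma_K}\Big|\sum_i(\xi_i-w_i)\langle a_i,x\rangle^2\Big|\le\mathbb E\sup_{x\in\Sigma_K}\Big|\sum_i(\xi_i-\xi_i')\langle a_i,x\rangle^2\Big|\le M\,\mathbb E_\varepsilon Z\le\frac{\gamma\eta M}{16}.$$

Choose an outcome for which the first supremum is at most $\gamma\eta M/16$, and let $\Lambda=\{i:\xi_i=1\}\subset\Gamma$.

Let $\alpha_-$ and $\alpha_+$ be the minimum and maximum of $\|\Phi^\Lambda x\|_2^2$ over $\Sigma_K$. By (10),

$$\alpha_--t\alpha_+\ge\gamma\eta/8.$$

Thus $\alpha_+/\alpha_-<1/t$, and $\sigma^2=(1-\delta)/\alpha_-$ gives the RIP. Finally, $2\delta\alpha_-\ge(1-t)\alpha_-\ge\gamma\eta/8$. So $\alpha_-\ge\eta^3/256$, which gives the bound on $\sigma$. □

### 4.3. Repair by a low-rank correction

Beyond $\beta_\delta$, a repair must combine measurements. Our plan is to write the surviving matrix as an RIP matrix plus an error of small Frobenius norm. We then estimate the effect of that error from the measurements themselves and subtract it.

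In this subsection $m\ge C\delta^{-2}k$, and $B$ is an $m\times N$ matrix with independent $\mathcal N(0,1/m)$ entries. Put

$$\ell=\log(e+N/m),\qquad\mu=\sqrt{\ell/m}\le1,\qquad p=\lceil\mu^{-2}\rceil.$$

Then $p\le m$, $p\le2m/\ell$ and $N/p\le e^{2\ell}$. Consequently

$$\binom{2N+p}{p}\le\big(e(1+2N/p)\big)^p\le e^{10m}.\tag{11}$$

By Maurey's sampling argument, each point of the unit $\ell_1$ ball lies within Euclidean distance $p^{-1/2}\le\mu$ of an average of $p$ vectors from $\{0,\pm e_1,\dots,\pm e_N\}$. By (11), that ball is therefore covered by at most $e^{10m}$ Euclidean balls of radius $\mu$.

Let $\mathcal G$ be the closed set of $m\times N$ matrices $A$ such that

$$\big|\|Ax\|_2-1\big|\le\delta/9\quad(x\in\Sigma_K),\qquad\|Av\|_2\le7\big(\|v\|_2+\mu\|v\|_1\big)\quad(v\in\mathbb R^N).\tag{12}$$

By (4) with $u=3$, the matrix $B$ satisfies the first condition with probability at least $3/4$. By (3) with $u=5\sqrt m$ and by (11), all its submatrices with at most $p$ columns have norm at most 7, also with probability at least $3/4$. Splitting $v$ into blocks of $p$ entries in decreasing order of magnitude then gives the second condition. Hence $\mathbb P(B\in\mathcal G)\ge1/2$, and (5) applies to the distance $d(B)$ from $\mathcal G$.

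The next lemma is an estimate of Garnaev–Gluskin type [25]. Its lower bound grows with $d(B)$, which prevents the loss of a factor $\log(e/\rho)$ in Theorem 3.

**Lemma 3.** *There is an absolute constant $C_1$ such that, for each $\kappa>0$, with probability at least $1-(C_1\kappa)^m$,*

$$\|Bv\|_2+\mu\|v\|_1\ge\kappa\max\{1,d(B)\}\,\|v\|_2\qquad\text{for all }v\in\mathbb R^N.\tag{13}$$

**Proof.** We first show that, for a fixed unit vector $v_0$, a number $u>0$ and an integer $j\ge1$,

$$\mathbb P\big(\|Bv_0\|_2\le u,\ d(B)\ge j-1\big)\le2(2u)^m e^{-m(j-4)_+^2/2}.\tag{14}$$

For $u\ge1$ this follows from (5), so let $u<1$. The matrix $B'=B(I-v_0v_0^T)$ is independent of $Bv_0$, and $\|B-B'\|_F=\|Bv_0\|_2$. The event in (14) therefore forces $d(B')\ge j-2$. By independence,

$$\mathbb P\big(d(B')\ge j-2\big)\,\mathbb P\big(\|Bv_0\|_2\le2\big)\le\mathbb P\big(d(B)\ge j-4\big),$$

and the second factor on the left is at least $3/4$ by Markov's inequality. The chi-square lower tail gives $\mathbb P(\|Bv_0\|_2\le u)\le(\sqrt e\,u)^m$. Using independence once more, together with (5), we obtain (14).

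For each $j\ge1$, let

$$T_j=\{v:\|v\|_2=1,\ \mu\|v\|_1\le\kappa j\}.$$

By the covering above, $T_j$ has a deterministic $2\kappa j$-net $\mathcal N_j\subset T_j$ with at most $e^{10m}$ points.

Suppose that (13) fails for a unit vector $v$, and choose $j$ with $j-1\le d(B)<j$. Then $v\in T_j$ and $\|Bv\|_2\le\kappa j$. Choose $v_0\in\mathcal N_j$ within $2\kappa j$ of $v$, and $A\in\mathcal G$ with $\|B-A\|_F<j$. Since $\mu\|v-v_0\|_1\le2\kappa j$, (12) gives

$$\|Bv_0\|_2\le\|Bv\|_2+\|A(v-v_0)\|_2+j\|v-v_0\|_2\le\kappa j+28\kappa j+2\kappa j^2\le31\kappa j^2.$$

By (14) and a union bound, the failure probability is at most

$$\sum_{j\ge1}2\Big(62e^{10}\kappa\,j^2e^{-(j-4)_+^2/2}\Big)^m\le\Big(124e^{10}\kappa\sum_{j\ge1}j^2e^{-(j-4)_+^2/2}\Big)^m.$$

The last series converges, which proves the lemma. □

**Theorem 3.** *Let $\Phi$ be Gaussian, let $\delta\in(0,1)$, and suppose that (2) holds. Then, with probability at least $1-2e^{-c\delta^2\widetilde M}$, every $\Phi^\Gamma$ with $|\Gamma|=\widetilde M$ has a $(K,\delta)$-repair*

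$$P_\Gamma=\rho^{-1/2}(I+L_\Gamma)$$

*such that $\|P_\Gamma\|\le C\rho^{-3/2}$ and*

$$\operatorname{rank}L_\Gamma\le\frac{324}{\delta^2\widetilde M}\log\binom MD\le\frac{324}{\delta^2}\log\frac e\rho.\tag{15}$$

**Proof.** Put $m=\widetilde M$, $\kappa=\rho/(e^2C_1)$ and $H=m^{-1}\log\binom MD\le\log(e/\rho)$. There are $e^{Hm}$ matrices $B=\rho^{-1/2}\Phi^\Gamma$, and each has independent $\mathcal N(0,1/m)$ entries. By Lemma 3, (5) and a union bound, all of them satisfy (13) and

$$d(B)^2\le2H+\delta^2/200,$$

except with probability $e^{-m}+e^{-\delta^2m/400}$. Fix such a $B$, and write $d=d(B)$ and $s=\kappa\max\{1,d\}$.

Write $B=A+\Delta$ with $A\in\mathcal G$ and $\|\Delta\|_F=d$. Take a singular value decomposition $\Delta=\sum_j\sigma_ju_jw_j^T$ in decreasing order, and let $r$ be the number of singular values above $\delta/9$. Then

$$r\le81d^2/\delta^2\le162H/\delta^2+1/2.$$

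Since $r$ is an integer, it follows that $r\le324H/\delta^2$.

The left side of (13) is the support function of the compact convex set

$$\{B^Tq+z:\|q\|_2\le1,\ \|z\|_\infty\le\mu\}.$$

This set therefore contains the Euclidean ball of radius $s$. So for each $j\le r$ there is a vector $q_j$ with

$$\|q_j\|_2\le1/s,\qquad\|w_j-B^Tq_j\|_\infty\le\mu/s.$$

Define

$$L_\Gamma=-\sum_{j\le r}\sigma_ju_jq_j^T.$$

Its rank is at most $r$, and $\|L_\Gamma\|_F\le d/s\le1/\kappa$. This proves (15) and the bound on $\|P_\Gamma\|$.

For $x\in\Sigma_K$ we have

$$(I+L_\Gamma)Bx-Ax=\sum_{j\le r}\sigma_j\langle w_j-B^Tq_j,x\rangle u_j+\sum_{j>r}\sigma_j\langle w_j,x\rangle u_j.$$

The second sum has norm at most $\delta/9$. The $u_j$ are orthonormal and $\|x\|_1\le\sqrt K$, so the first has norm at most

$$\frac{d\mu\sqrt K}{s}\le\frac{\mu\sqrt K}{\kappa}=e^2C_1\Big(\frac{M^2K\ell}{m^3}\Big)^{1/2}\le\frac\delta9,$$

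by (2). With (12), this yields $\big|\|P_\Gamma\Phi^\Gamma x\|_2-1\big|\le\delta/3$, which implies the RIP with constant $\delta$. □

### 4.4. Redundancy and stability

Theorem 3 contains the democracy theorem of [3], up to absolute constants. Suppose that

$$M\ge C\delta^{-2}\big(K\log(eN/K)+D\log(eM/D)\big).$$

By concavity of the logarithm, this follows from (1) up to an absolute constant. Apply Theorem 3 with $\delta/2$. Its hypotheses hold, $D\le\delta M/2$, and the first bound in (15) is below 1. Hence every $L_\Gamma$ vanishes.

For any $\Gamma$ with $|\Gamma|\ge\widetilde M$, averaging over its subsets of size $\widetilde M$ now gives

$$(1-\delta/2)\frac{|\Gamma|}M\le\|\Phi^\Gamma x\|_2^2\le(1+\delta/2)\frac{|\Gamma|}M\qquad(x\in\Sigma_K).$$

So $\Phi$ is $(\widetilde M,K,\delta)$-democratic. For small $\delta$, the result of [6] shows that no repair is needed in a somewhat wider range.

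Our theorems continue past that range. Write $k_\delta=\delta^{-2}K\log(eN/K)$. Since $\beta_\delta>\mathbb P(g^2>1)=0.3173\ldots$, Theorem 2 provides a selection for every $\delta\in(0,1)$ as soon as

$$M\ge\max\{3.2\,D,\ Ck_\delta\}.$$

At $\delta=\sqrt2-1$ its threshold is about $0.52$, compared with the limit $0.091$ found in Section 3.1.

Since $M^2\le2D^2+2\widetilde M^2$, both conditions in (2) hold when

$$M\ge D+C\big(k_\delta+D^{2/3}k_\delta^{1/3}\big).\tag{16}$$

Here $D$ has coefficient one, the least possible. Take $\delta=1/2$ and order $2K\le N$ in (16), and apply Lemma 1. With high probability, simultaneously for all signals with at most $D$ saturated measurements, both decoders satisfy

$$\|\hat x-x\|_2\le C\frac{\|x-x_K\|_1}{\sqrt K}+C\Big(\frac M{\widetilde M}\Big)^{3/2}\epsilon,$$

provided that $x$ is feasible.

## 5. Limits of repair

### 5.1. Selection

Let $\theta$ be uniform on the unit sphere of $\mathbb R^n$, and put $\beta_{\delta,n}=\mathbb P(n\theta_1^2\ge t)$. Since $\sqrt n\,\theta_1$ converges in law to $g$, we have $\beta_{\delta,n}\to\beta_\delta$ as $n\to\infty$. The following converse applies even to arbitrary reweighting of the rows.

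**Theorem 4.** *Let $\delta\in(0,1)$.*

*(i) Let $\Phi$ be any real $M\times N$ matrix and $K\ge2$. One can erase at most $\beta_{\delta,K}M$ rows so that the remaining matrix has no diagonal $(K,\delta)$-repair.*

*(ii) Let $\Phi$ be Gaussian, $N\ge2$, $K\ge1$ and $\eta>0$. With probability at least $1-e^{-2\eta^2M}$, the same can be done by erasing at most $(\beta_{\delta,N}+\eta)M$ rows.*

**Proof.** Let $S$ be a set of $n$ columns, let $b_i$ be the restriction of row $i$ to $S$, and let $x\in\Sigma_K$ be supported in $S$. Erase every row with

$$b_i\ne0\qquad\text{and}\qquad\langle b_i,x\rangle^2\ge t\|b_i\|_2^2/n.$$

Suppose that $P=\operatorname{diag}(p_i)$ repairs the remaining matrix $\Phi^\Gamma$. Then $p_ib_i\ne0$ for some $i\in\Gamma$, and so

$$1-\delta\le\sum_{i\in\Gamma}p_i^2\langle b_i,x\rangle^2<\frac tn\sum_{j\in S}\|P\Phi^\Gamma e_j\|_2^2\le t(1+\delta)=1-\delta.$$

This is impossible. It remains to count the erased rows.

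For (i), take $n=K$ and draw $x$ uniformly from the unit sphere of $\mathbb R^S$. Each row is erased with probability at most $\beta_{\delta,K}$, so some $x$ erases at most $\beta_{\delta,K}M$ rows.

For (ii), take $n=N$ and $x=e_1$. The rows are erased independently with probability $\beta_{\delta,N}$, and Hoeffding's inequality applies. □

### 5.2. Arbitrary linear repairs

The first condition in (2) is the usual Gaussian requirement for the RIP. We now show that the second condition, and the norm bound in Theorem 3, have the right order. The uniform estimate in the proof is of the kind introduced by Gluskin [26].

**Theorem 5.** *Let $\Phi$ be Gaussian, $K\ge2$, $0<\delta\le1/2$ and $\widetilde M\le cN$. With probability at least $1-3e^{-\widetilde M/4}$, there is a set $\Gamma$ of size $\widetilde M$ with the following property. If $\Phi^\Gamma$ has a $(K,\delta)$-repair $P$ of any form, then*

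$$\widetilde M^3\ge c\,\delta^{-2}M^2K\log(e+N/\widetilde M)\qquad\text{and}\qquad\|P\|\ge c\rho^{-3/2}.$$

**Proof.** Put $m=\widetilde M$. Let $\Gamma$ index the $m$ entries of the first column that are smallest in magnitude, and write $\sqrt M\Phi^\Gamma=[\,b\ \ G\,]$. The matrix $G$ has $n=N-1$ columns and independent standard normal entries. By the choice of $c$, the ratio $R=n/m$ exceeds a large absolute constant.

*The first column is short.* With probability at least $1-e^{-m/4}$,

$$\|b\|_2\le10\rho\sqrt m.\tag{17}$$

Indeed, if $\rho\le1/5$ then $\mathbb P(|g|\le5\rho)\ge2\rho$, and Chernoff's bound provides $m$ entries of magnitude at most $5\rho$. If $\rho>1/5$, compare $b$ with the first $m$ entries of the column, whose norm exceeds $2\sqrt m$ with probability at most $e^{-m/2}$.

*Every direction correlates with many other columns.* We claim that, with probability at least $1-2e^{-m}$, the vector $G^Tq$ has at least $m$ entries of magnitude at least $\frac12\sqrt{\log R}$ for every unit $q\in\mathbb R^m$.

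For large $R$ we have $\mathbb P(|g|\ge\sqrt{\log R})\ge R^{-2/3}$. So, for a fixed unit vector $q_0$, at least $2m$ entries of $G^Tq_0$ reach $\sqrt{\log R}$ in magnitude, except with probability $e^{-mR^{1/3}/8}$. Take a net of the sphere with mesh $1/(3\sqrt R)$ and at most $(7\sqrt R)^m$ points. The property holds on the whole net, except with probability $e^{-m}$.

By (3), $\|G\|\le3\sqrt n$, except with probability $e^{-m}$. Every unit $q$ then has a net point $q_0$ with $\|G^T(q-q_0)\|_2^2\le m$. So at most $m$ entries move by more than 1, which proves the claim.

*Conclusion.* Suppose that $P$ is a repair. Then $K\le m$, since any $K$ columns of $\Phi^\Gamma$ must be independent.

Put $q=M^{-1}P^TPb$. The first column of the Gram matrix of $P\Phi^\Gamma$ is $(\langle b,q\rangle,\,G^Tq)$. By the RIP, $\langle b,q\rangle\ge1-\delta\ge1/2$, and any $K-1$ entries of $G^Tq$ have Euclidean norm at most $\delta$. The claim and (17) give

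$$\delta\ge\tfrac12\sqrt{(K-1)\log R}\;\|q\|_2\ge\frac{\sqrt{(K-1)\log R}}{40\rho\sqrt m}.$$

Rearranging proves the first assertion. For the second, (17) gives

$$\sqrt{1-\delta}\le\|P\|\,\|\Phi^\Gamma e_1\|_2\le10\rho^{3/2}\|P\|.\qquad\square$$

## 6. Discussion

An adversary who erases a fixed fraction of Gaussian measurements destroys the RIP with a small constant, but the damage can be undone. With enough measurements, discarding further rows restores the RIP up to the erased fraction $\beta_\delta$. A correction of bounded rank restores it at any fixed fraction below one. Both repairs give guarantees for the convex saturation decoders of [3], with no change to those decoders.

The two converses differ in scope. The selection threshold binds every real matrix as $K\to\infty$, whereas the cube-root law is a property of the Gaussian ensemble. If $\Phi=F\Phi_0$, where $\Phi_0$ is an RIP matrix with $m$ rows and any $m$ rows of $F$ are independent, then any $m$ rows of $\Phi$ can be repaired. The noise amplification is then governed by the erasure robustness of $F$ [7,8].

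Several questions remain. Our proofs do not find the repairs in polynomial time, which matters for greedy algorithms, since these would have to apply them explicitly. We have not optimized the power of $\eta$ in Theorem 2 or the rank in (15). Finally, Lemma 2 is specific to Gaussian vectors, and it would be interesting to know the selection threshold for matrices of random signs.
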